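# Limits to target-density formation in swarms with noisy sensing and collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm that builds a prescribed density from noisy local measurements is left with some error, and one would like to know how much of it a better rule could remove. We study this question for the model of Hindes, Stantchev, Szwaykowska Kasraie, and Schwartz, in which $N$ colliding agents on a fixed connected network sense density with Gaussian uncertainty $\sigma$. For a strictly positive target and $1/N\ll\sigma\ll1$, we prove that every strategy has long-time mean-squared error at least $(C-o(1))\sigma/N$, with an explicit $C>0$. This holds even if a central controller receives an agent's whole history each time that agent senses. We attain $C$ whenever the target meets a cut condition for being held against collisions. Under that condition, offsetting the thresholds of the original rule already gives order $\sigma/N$, whereas the original rule has error of order at least $\sigma^2$ for nonuniform targets on regular networks. For agents that cannot communicate and sense only density differences we prove a second bound. It is sharp for uniform targets on regular networks, where a memoryless rule attains it.

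## I. INTRODUCTION

Spreading many simple agents over a domain according to a prescribed density is a basic task for robotic swarms. Independent agents following a designed Markov chain accomplish it up to a mean-squared sampling error of order $1/N$ [1], and feedback from the current density can be added [2]. A recent finite-$N$ theorem keeps a swarm that starts near its target at the sampling error for exponentially long times, up to a term quadratic in a bounded measurement error [3]. These results are guarantees for particular controllers.

Hindes, Stantchev, Szwaykowska Kasraie, and Schwartz [4] proposed a physical model in which agents collide, measure two neighboring densities with uncertainty $\sigma$, and move when doing so appears to help. Their mean-field theory predicts an error proportional to $\sigma^2$ for small $\sigma$. Without collisions they find that the error saturates at order $1/N^2$. Their analysis concerns one rule, so it leaves open what the same sensors could achieve if used differently.

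Limits that hold for all controllers are known elsewhere. Lestas, Vinnicombe, and Paulsson bound the fluctuations of a molecular species regulated through a noisy channel [5], and a speed–accuracy trade-off has been established for small groups of patterning cells [6]. For linear Gaussian systems with one controller, the optimum follows from Kalman–Bucy filtering and the separation principle [7,8]. That theory does not directly cover a swarm, where each decision moves a whole agent and adds noise, and where each agent witnesses some of the disturbances. Without communication, separation can fail altogether, because agents can signal through the state [9]. Near-optimality of infinite-population policies has been proved for related decentralized problems [10], but the error of interest here vanishes in that limit.

In this work we determine how far the error of Ref. [4] can be lowered, for a fixed network, a positive target, a positive collision rate, and $1/N\ll\sigma\ll1$. If the target can be held against collisions, the answer is order $\sigma/N$, the geometric mean of the two known scales. We find the exact constant when agents pool their information at sensing times. We also find it for non-communicating agents with unlimited memory, in the case of difference sensing and a uniform target on a regular network.

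Section II defines the admissible strategies. Section III gives the bounds and the rules that attain them, and Sec. IV discusses what remains open. Three technical arguments are completed in the Appendix.

## II. SWARM DYNAMICS WITH GENERAL STRATEGIES

Consider $N$ agents on a connected graph with $M\ge2$ patches of degrees $k_i$. Patch $i$ holds $n_i$ agents and has density $y_i=n_i/N$. The target satisfies $\bar y_i>0$ and $\sum_i\bar y_i=1$. We write

$$x=n-N\bar y,\qquad s=N\sigma,\qquad d_{ij}=e_i-e_j ,$$

where the $e_i$ are coordinate vectors. The error $x$ lies in the space $\mathcal V$ of vectors with zero sum, and a jump from $i$ to $j$ changes it by $-d_{ij}$. Sums $\sum_{ij}$ run over ordered pairs of neighbors.

The reactions are those of Ref. [4]. Collisions eject each agent at $i$ to each neighbor at rate $M\beta y_i/k_i$. Each agent also senses at rate $\alpha$. It then picks a uniformly random neighbor $j$, receives a reading

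$$Y=G_{ij}x/s+Z \tag{1}$$

with fresh standard Gaussian noise $Z$, and either stays or moves to $j$. We assume $\alpha,\beta>0$ and put $b=\beta/\alpha$.

We treat two sensors. The *pair sensor*, $G_{ij}x=\sqrt2\,(x_i,x_j)^{\intercal}$, measures both densities with standard deviation $\sigma/\sqrt2$. The *difference sensor*, $G_{ij}x=x_i-x_j$, retains only their difference, so a pair sensor can simulate it. The rule of Ref. [4] is to move when the difference reading is nonnegative.

An agent's *record* consists of its trajectory and all its sensing data, with their times. We replace the rule by an arbitrary measurable strategy of one of two kinds.

- In a *private* strategy, a decision may depend on the agent's label and record, the time, the initial configuration, and a shared random seed.
- In a *pooled* strategy, it may also depend on the record of every other agent up to that agent's latest sensing event.

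Strategies may depend on all parameters. Some restriction on reporting is needed, since a controller told of every jump at once could simply count the agents.

Let $\langle\cdot\rangle$ denote the expectation averaged over a time interval whose length tends to infinity. The error is

$$\mathrm{MSE}=\langle|x|^2\rangle/(MN^2). \tag{2}$$

Our lower bounds apply to the lower limit and our upper bounds to the upper limit, from any initial configuration. We often use the fact that the drift $\mathcal Lf$ of a bounded function $f$ satisfies $\langle\mathcal Lf\rangle=0$.

The graph, the target, $\alpha$, and $\beta$ are fixed, and positive constants $c,C$ may depend on them. The symbol $o(1)$ refers to any sequence with

$$\sigma\to0,\qquad s=N\sigma\to\infty . \tag{3}$$

At the target, sensing events and collisions along $(i,j)$ occur at rates $Nr_{ij}$ and $Nq_{ij}$, where

$$r_{ij}=\alpha\bar y_i/k_i,\qquad q_{ij}=M\beta\bar y_i^{\,2}/k_i .$$

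We call the target *maintainable* if there are numbers $p_{ij}\in(0,1)$ with

$$\sum_{ij}(q_{ij}+r_{ij}p_{ij})\,d_{ij}=0. \tag{4}$$

By Hoffman's theorem [11], a circulation between given bounds exists exactly when no set's minimum inflow exceeds its maximum outflow. Hence maintainability is equivalent to

$$\sum_{i\in I,\,j\notin I}q_{ji}<\sum_{i\in I,\,j\notin I}(q_{ij}+r_{ij}) \tag{5}$$

for every nonempty proper set $I$ of patches. If Eq. (5) is strictly reversed for some $I$, then $\sum_{i\in I}y_i$ has drift at least $c-C|y-\bar y|$ under any strategy. The MSE is then bounded below independently of $N$ and $\sigma$. Apart from the case of equality, maintainability is therefore necessary for the error to vanish.

## III. BOUNDS, ATTAINMENT, AND CROSSOVER

### A. Offset thresholds

We start with a small change to the original rule. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given Eq. (4), set $\theta_{ij}=\Phi^{-1}(p_{ij})$, and let an agent with difference reading $Y$ move when

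$$Y+\theta_{ij}+h_{ij}\ge0. \tag{6}$$

The *offset rule* has $h_{ij}=0$ and needs no memory or communication. We use nonzero $h_{ij}$ later. The total jump rate from $i$ to $j$ is exactly

$$\Lambda_{ij}=N(q_{ij}+r_{ij}p_{ij})+Nr_{ij}(\Phi_{ij}-p_{ij})+a_{ij}x_i, \tag{7}$$

where $\Phi_{ij}=\Phi(\theta_{ij}+h_{ij}+d_{ij}\cdot x/s)$ and $a_{ij}=[\alpha\Phi_{ij}+M\beta(y_i+\bar y_i)]/k_i\in[c,C]$. The first term drops out of the drift $F=-\sum_{ij}\Lambda_{ij}d_{ij}$. In Appendix 1 we prove the following global estimate.

**Lemma 1.** *Let the target be maintainable, $\ell=\sqrt{\min(s,N)}$, and $L\ge0$. Suppose the $h_{ij}$ depend arbitrarily on the past, with $|h_{ij}|\le L/\ell$. There is $\eta>0$ such that $\langle e^{\eta|x|/\ell}\rangle\le C_L$ whenever $\ell\ge\ell_0(L)$.*

Define positive definite operators on $\mathcal V$ by

$$K=\sum_{ij}r_{ij}\varphi(\theta_{ij})\,d_{ij}d_{ij}^{\intercal},\qquad D=\sum_{ij}(q_{ij}+r_{ij}p_{ij})\,d_{ij}d_{ij}^{\intercal}.$$

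**Theorem 1.** *For a maintainable target, in the limit (3), the offset rule has*

$$\mathrm{MSE}=\Big[\frac{\operatorname{tr}(K^{-1}D)}{2M}+o(1)\Big]\frac{\sigma}{N}. \tag{8}$$

*Proof.* By Eq. (7), $F=-NKx/s+O(N|x|^2/s^2+|x|)$. The drift of $xx^{\intercal}$ is $Fx^{\intercal}+xF^{\intercal}+\sum_{ij}\Lambda_{ij}d_{ij}d_{ij}^{\intercal}$. Average it, divide by $N$, and use Lemma 1. For $S=\langle xx^{\intercal}\rangle/s$ this gives $KS+SK=D+O(s^{-1/2}+\sigma)$. Multiply by $K^{-1}$ and take the trace. ∎

For comparison, the original rule has $p_{ij}=1/2$. If these values violate Eq. (4), then Eq. (7) and $\langle F\rangle=0$ force $\langle|x|\rangle\ge cs$ for $\sigma\le1$, so that $\mathrm{MSE}\ge c\sigma^2$. On a regular graph this happens for every nonuniform target, since Eq. (4) would require $\alpha\bar y_i/2+M\beta\bar y_i^2$ to be constant. The offsets then reduce the error by a factor of order at least $N\sigma$.

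### B. Pooled measurements

Next, we ask whether a central controller can do much better. The collision noise and the measurement information are described by positive definite quadratic forms on $\mathcal V$,

$$Q=\sum_{ij}q_{ij}\,d_{ij}d_{ij}^{\intercal},\qquad H=\sum_{ij}r_{ij}\,G_{ij}^{\intercal}G_{ij}.$$

We regard them as operators on $\mathcal V$. Let $P=H^{-1/2}(H^{1/2}QH^{1/2})^{1/2}H^{-1/2}$ be the positive solution of the Riccati equation $PHP=Q$.

**Theorem 2.** *For either sensor, in the limit (3), every pooled strategy has*

$$\mathrm{MSE}\ge\Big[\frac{\operatorname{tr}P}{M}-o(1)\Big]\frac{\sigma}{N}. \tag{9}$$

*If its MSE is $O(\sigma/N)$, then also $\langle(v\cdot x)^2\rangle\ge[v^{\intercal}Pv-o(1)]s$ for each $v\in\mathcal V$. If the target is maintainable, there are pooled strategies with equality in Eq. (9).*

The construction is in Appendix 2. We prove the lower bound here, in three steps.

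*Step 1: short windows.* We may assume $\langle|x|^2\rangle\le C_0s$, since otherwise Eq. (9) holds. Fix $\tau$ and $\kappa$, and put $T=\tau\sigma$. Call the complete history up to time $t$, including the seed, *good* if

$$|x(t)|^2\le\kappa s,\qquad \mathbb E\Big[\int_t^{t+T}|x|^2dt'\,\Big|\,\text{history}\Big]\le\kappa sT. \tag{10}$$

By Markov's inequality, good histories have time-averaged probability at least $1-2C_0/\kappa$. It therefore suffices to bound the conditional error at time $t+T$ along any sequence of good histories, by a limit independent of $\kappa$, and then let $\kappa\to\infty$.

Condition on a good history, reset $t=0$, and call the law of the window $\mathbb P$. Constants may now depend on $\kappa$ and $\tau$. We compare $\mathbb P$ with two laws that use the same strategy. Under $\mathbb P_1$, ejection rates are frozen at $M\beta\bar y_i/k_i$. Under $\mathbb P_0$, the readings are also replaced by pure noise, $Y=Z$.

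The relative entropy of point processes with intensities $\lambda,\lambda'$ is the expected integral of $\lambda\ln(\lambda/\lambda')-\lambda+\lambda'$ [12], and this integrand is at most $(\lambda-\lambda')^2/\lambda'$. Removing the mean of a reading costs $|G_{ij}x|^2/2s^2$. Since $NT=\tau s$, Eq. (10) gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_1)\le\frac CN\,\kappa sT=O(\sigma^2),\qquad \mathrm{KL}(\mathbb P\|\mathbb P_0)\le C\Big(\frac1N+\frac N{s^2}\Big)\kappa sT=O(1). \tag{11}$$

By Pinsker's inequality, we may compute bounded losses under $\mathbb P_1$. The law $\mathbb P_0$ is needed in Sec. III C.

*Step 2: reduction to estimation.* Build $\mathbb P_1$ from independent Poisson clocks, giving each agent a sensing clock and an ejection clock for each directed edge. Call an agent *silent* if it does not sense during the window. Condition on all sensing times, the randomness used to choose neighbors, and the ejection clocks of the agents that are not silent. The silent agents remain independent Markov chains. Let $\zeta(t)$ be their occupation vector minus its conditional mean.

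The edge probed at an agent's first sensing event is now fixed. At a later event it may depend on earlier decisions. There we supply an independent reading for every directed edge, of which the strategy uses one. This produces a fixed list of readings, with times $\sigma t_m$ and matrices $G_m$.

The expected number of sensing events that follow an earlier event of the same agent is $O(NT^2)=o(s)$. Thus, by the law of large numbers, we may restrict to realizations in which $N\bar y_i(1+o(1))$ silent agents start at $i$, there are $O(s)$ readings, and

$$\frac1s\sum_m|G_m\psi(t_m)|^2\to\int_0^\tau\psi^{\intercal}H\psi\,dt \tag{12}$$

for every continuous path $\psi$ in $\mathcal V$.

Silent agents report nothing during the window. By induction over events, $x-\zeta$ and the actual readings are therefore functions of the reduced readings $Y'_m=G_m\zeta(\sigma t_m)/s+Z_m$. Hence $x(T)=\zeta(T)-\hat\zeta(Y')$ for some function $\hat\zeta$.

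Up to a term $O(T\sup|\zeta|)$, the process $\zeta(\sigma t)$ is a martingale with bounded jumps. Its predictable covariation, divided by $s$, tends to $tQ$ in probability. The martingale central limit theorem and Skorokhod representation [13] couple $\zeta(\sigma t)/\sqrt s$ to a Brownian motion $W$ of covariance $Q$, with uniform error tending to zero in probability.

Put $Y''_m=G_mW(t_m)/\sqrt s+Z_m$. Given both paths, the relative entropy between $Y'$ and $Y''$ is

$$\frac1{2s}\sum_m\big|G_m[\zeta(\sigma t_m)/\sqrt s-W(t_m)]\big|^2,$$

which tends to zero in probability. We may thus replace $Y'$ by $Y''$ in bounded losses.

Given $Y''$, the variable $v\cdot W(\tau)$ is Gaussian with a nonrandom variance $\varsigma^2$. Among intervals of a given length, a Gaussian gives most mass to the one centered at its mean. Consequently, for each $R$,

$$\mathbb E\min\{(v\cdot x(T))^2/s,\,R\}\ge\mathbb E\min\{\varsigma^2Z^2,R\}-o(1). \tag{13}$$

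*Step 3: the Gaussian variance.* We use a path version of the Cramér–Rao argument, in the spirit of Bobrovsky and Zakai [14]. For a smooth path $\psi$ in $\mathcal V$ with $\psi(0)=0$, let

$$\Xi=\int_0^\tau\dot\psi^{\intercal}Q^{-1}dW-s^{-1/2}\sum_mG_m\psi(t_m)\cdot Z_m .$$

Then $\mathbb E[\Xi W(t)]=\psi(t)$, so $\Xi$ is uncorrelated with $Y''$ and hence independent of it. Expanding the square of $v\cdot W(\tau)-\mathbb E[v\cdot W(\tau)|Y'']-\Xi$ and using Eq. (12), we get

$$\varsigma^2\ge2v\cdot\psi(\tau)-\int_0^\tau\big(\dot\psi^{\intercal}Q^{-1}\dot\psi+\psi^{\intercal}H\psi\big)dt-o(1).$$

Choose $\psi(t)=\psi_*(t)-\psi_*(0)$ with $\psi_*(t)=e^{-(\tau-t)PH}Pv$. The eigenvalues of $PH$ are positive, so $\psi_*(0)$ is exponentially small in $\tau$. Because $Q=PHP$, the integrand for $\psi_*$ equals $2\psi_*^{\intercal}H\psi_*=\frac d{dt}(\psi_*^{\intercal}P^{-1}\psi_*)$. Its integral is at most $v^{\intercal}Pv$.

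Hence $\liminf\varsigma^2$ is at least $v^{\intercal}Pv$, up to a term vanishing as $\tau\to\infty$. Letting $R,\tau,\kappa\to\infty$ proves the bound for each $v$. Summing over an orthonormal basis gives Eq. (9). ∎

As an example, take a uniform target on a $k$-regular graph with nonzero Laplacian eigenvalues $\mu_l$. Then $P$ is diagonal in the Laplacian modes, with eigenvalues

$$P_l=\sqrt{b|\mu_l|/2k}\quad\text{(pair)},\qquad P_l=\sqrt b\quad\text{(difference)}. \tag{14}$$

The bounds for the individual modes add up to the total, so every asymptotically optimal strategy has this fluctuation spectrum. On a ring with pair sensors, $P_l=\sqrt b\,|\sin(\pi l/M)|$. The variance is thus proportional to the wave number at long wavelengths, as in hyperuniform matter [15].

### C. Private measurements

Now we remove communication but keep unlimited memory. The function

$$B(\lambda)=\mathbb E\,(2\lambda Z-1)_+$$

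increases continuously from $0$ to $\infty$ for $\lambda\ge0$. Let $\Theta$ be its inverse, and put $b_-=\min_{ij}q_{ij}/r_{ij}=bM\min_i\bar y_i$.

**Theorem 3.** *In the limit (3), every private strategy with the difference sensor has*

$$\mathrm{MSE}\ge\Big[\frac{M-1}{M}\,\Theta(b_-)-o(1)\Big]\frac\sigma N. \tag{15}$$

*With the pair sensor, the bound holds with $M-1$ replaced by $1$.*

*Suppose the graph is regular and $\delta=\max_i|M\bar y_i-1|\le\delta_0(b)$. Then the target is maintainable, and an offset rule attains Eq. (15) up to a factor $1+O(\delta)$, whose constant depends only on $b$. In particular, Eq. (15) is sharp for the uniform target.*

The main step is to show that memory cannot take a private strategy outside a family of linear covariance equations. We prove this in Appendix 3.

**Lemma 2.** *Fix $\kappa$ and $\tau$, and condition a private strategy on a good history. There is a deterministic Lipschitz path $S(t)\succeq0$ of operators on $\mathcal V$, with $S(0)=0$, such that $\mathbb E(v\cdot x(T))^2/s\ge v^{\intercal}S(\tau)v-o(1)$ for each $v\in\mathcal V$. Uniformly for almost all $t\in[0,\tau]$,*

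$$\dot S=\sum_{ij}\Big[(q_{ij}+r_{ij}p_{ij})d_{ij}d_{ij}^{\intercal}-r_{ij}\big(d_{ij}g_{ij}^{\intercal}G_{ij}S+SG_{ij}^{\intercal}g_{ij}d_{ij}^{\intercal}\big)\Big]+o(1). \tag{16}$$

*Here $p_{ij}=\mathbb Ef(Z)$ and $g_{ij}=\mathbb E[Zf(Z)]$ for some function $0\le f\le1$ depending on $i$, $j$, and $t$.*

*Proof of Theorem 3.* In Eq. (16), the gain $g$ removes variance and the probability of moving $p$ adds it. They are linked by the Neyman–Pearson argument: for any vector $a$,

$$2a\cdot g-p=\mathbb E[f(Z)(2a\cdot Z-1)]\le B(|a|). \tag{17}$$

For the difference sensor, let $\lambda(t)$ be the least eigenvalue of $S(t)$, with unit eigenvector $v$. Almost everywhere $\dot\lambda=v^{\intercal}\dot Sv$, so

$$\dot\lambda=\sum_{ij}(v\cdot d_{ij})^2\big[q_{ij}-r_{ij}(2\lambda g_{ij}-p_{ij})\big]+o(1)\ \ge\ [b_--B(\lambda)]\sum_{ij}r_{ij}(v\cdot d_{ij})^2-o(1).$$

The last sum is at least $c$ because the graph is connected. Fix $\lambda_0<\Theta(b_-)$. Below $\lambda_0$, the eigenvalue increases at a positive rate independent of $\kappa$ and $\tau$. Hence $\lambda(\tau)\ge\lambda_0$ if $\tau$ is large enough. Step 1 of Sec. III B and the limit $\lambda_0\uparrow\Theta(b_-)$ give Eq. (15).

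For the pair sensor, take the trace of Eq. (16) and apply Eq. (17) with $a=G_{ij}Sd_{ij}/2$. Since $|a|\le\operatorname{tr}S$,

$$\operatorname{tr}\dot S\ge2[b_--B(\operatorname{tr}S)]\sum_{ij}r_{ij}-o(1),$$

and the same argument gives $\operatorname{tr}S(\tau)\ge\lambda_0$.

For attainment, put $\theta_*=-1/(2\Theta(b))$ and $p_*=\Phi(\theta_*)$. The equation $B(\Theta(b))=b$ reads $p_*+b=2\Theta(b)\varphi(\theta_*)$. With $u_i=M\bar y_i$, choose

$$p_{ij}=(p_*+b-bu_i^2)/u_i ,$$

which lies in $(0,1)$ for small $\delta$. Then $q_{ij}+r_{ij}p_{ij}=\alpha(p_*+b)/(Mk)$ on every directed edge, so Eq. (4) holds. Comparing coefficients edge by edge gives $D=2\Theta(b)(1+O(\delta))K$ as quadratic forms. Theorem 1 and $\Theta(b_-)=\Theta(b)(1+O(\delta))$ complete the proof. ∎

For a uniform target on a regular graph with difference sensing, the optimal private rule is therefore simple: move only when the measured imbalance exceeds $\sigma/(2\Theta(b))$. Labels, clocks, and memory do not improve it at leading order.

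In the same setting, communication reduces the optimal error by exactly the factor $\Theta(b)/\sqrt b$. This factor is at least $\sqrt2$, since $(2\lambda z-1)_+\le\lambda^2z_+^2$, and it is about $1.81$ at $\beta=\alpha$. It diverges at both extremes, because

$$\Theta(b)\sim[8\ln(1/b)]^{-1/2}\quad(b\to0),\qquad \Theta(b)\sim b\sqrt{\pi/2}\quad(b\to\infty),$$

where the limit (3) is taken first. Faster sensing thus lowers the pooled constant as $\alpha^{-1/2}$, but the private constant only logarithmically. By contrast, sending one-bit measurements to a Kalman filter loses only a constant factor [16]. The difference is that a private agent must act on its bit by moving, which disturbs the density.

### D. Finite-$N$ crossover

The order of the best error can now be given for every level of noise.

**Corollary.** *For a maintainable target and all sufficiently large $N$, the optimal error satisfies*

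$$\inf\mathrm{MSE}\ \asymp\ \frac{\min(\sigma,1)}{N}+\frac1{N^2} \tag{18}$$

*uniformly in $\sigma>0$, for either sensor and either class of strategies.*

*Proof.* Agents can add noise to their readings, so the optimum is nondecreasing in $\sigma$. Lemma 1 with $h=0$ gives the upper bound for $s\ge s_0$, and monotonicity extends it to smaller $s$.

Theorem 2 holds along every sequence satisfying Eq. (3). It therefore gives $\mathrm{MSE}\ge c\sigma/N$ on some range $s_0/N\le\sigma\le\sigma_0$, and monotonicity covers $\sigma>\sigma_0$.

It remains to show $\langle|x|^2\rangle\ge c$. At most one configuration has $|x|<1/2$. Collisions take the swarm out of it at rate $M\beta N\sum_iy_i^2\ge\beta N$, while the total event rate never exceeds $(\alpha+M\beta)N$. The swarm therefore spends a fraction at least $c$ of its time elsewhere. ∎

## IV. DISCUSSION

For maintainable targets, the $\sigma^2$ error of the original rule is a bias that fixed threshold offsets remove. What remains, of order $\sigma/N$, cannot be removed. Over a time $t$, unobserved collisions add a variance of order $Nt$ to the patch counts, while all the readings taken in that time determine the counts only to a variance of order $s^2/(Nt)$. The two balance at $t\sim\sigma$, where both are of order $s$.

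Our lower bounds grant the controller the exact state at the start of each window. They therefore survive the broadcast of an exact census, provided its delay is much longer than $\sigma$.

Several questions remain open. We have not determined the exact private constant for pair sensors, irregular graphs, or nonuniform targets, although Eq. (18) gives the order in these cases. The graph is fixed in our limits, and we claim no rate of convergence uniform in $M$. Finally, the proofs do not cover targets with empty patches, equality in Eq. (5), or $\beta=0$, which is the case treated in the finite-$N$ analysis of Ref. [4].

## APPENDIX

### 1. Proof of Lemma 1

By Eqs. (4) and (7), $F=F_1+F_2+O(NL/\ell)$, where

$$F_1=-N\sum_{ij}r_{ij}\chi_{ij}(d_{ij}\cdot x/s)\,d_{ij},\qquad F_2=-\sum_{ij}a_{ij}x_id_{ij},$$

and $\chi_{ij}(z)=\Phi(\theta_{ij}+z)-\Phi(\theta_{ij})$ satisfies $z\chi_{ij}(z)\ge c\min(z^2,|z|)$. The term $F_2$ can increase $|x|$, so we first build a function that it decreases.

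For $z\in\mathcal V$, let $z_{(1)}\ge\dots\ge z_{(M)}$ be the positive parts of its coordinates, and put $z_{(M+1)}=0$. The function

$$V_m(z)=z_{(1)}+\dots+z_{(m)}=\max_{|I|\le m}\sum_{i\in I}z_i$$

is convex and invariant under permutations. For almost every $z$, the maximizing set $I$ is unique, nonempty, and proper, so some edge leaves it. For any $a_{ij}\in[c,C]$, the derivative of $V_m$ along $-\sum_{ij}a_{ij}z_id_{ij}$ is then

$$\sum_{i\in I,\,j\notin I}(a_{ji}z_j-a_{ij}z_i)\le C_1z_{(m+1)}-c_1z_{(m)}.$$

For $V=\sum_{m=1}^M(C_1/c_1)^{m-1}V_m$, these bounds telescope to $-c_1z_{(1)}\le-c|z|$.

Let $\widetilde V(x)=\mathbb EV(x+\ell Z)$, with $Z$ standard Gaussian on $\mathcal V$. Its gradient is bounded and its Hessian is $O(1/\ell)$. Averaging the preceding inequality with the $a_{ij}$ held fixed gives $\nabla\widetilde V\cdot F_2\le-c|x|+C\ell$. Convexity and permutation invariance give $(d_{ij}\cdot\nabla\widetilde V)(d_{ij}\cdot x)\ge0$, and hence $\nabla\widetilde V\cdot F_1\le0$.

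Now take $U=\sqrt{\ell^2+|x|^2}+C_2\widetilde V$ with $C_2$ large. The total jump rate is $O(N)$, we have $\ell\le N/\ell$, and $\max_{ij}|d_{ij}\cdot x|\ge c|x|$. Therefore

$$\mathcal LU\le-cN\min(|x|/s,1)\,\mathbf 1_{\{|x|\ge\ell\}}-|x|+C(1+L)N/\ell .$$

For large $\ell$, the right side is at most $-N/\ell$ when $|x|\ge C_L\ell$. The first term ensures this if $s\le N$, and the second if $s>N$.

Since $U$ has bounded jumps,

$$\mathcal Le^{\eta U/\ell}\le e^{\eta U/\ell}\big(\eta\,\mathcal LU/\ell+C\eta^2N/\ell^2\big).$$

For small $\eta$, this is everywhere at most $(N/\ell^2)(C'_L-\tfrac\eta2e^{\eta U/\ell})$. Averaging and using $U\ge|x|$ proves the lemma. ∎

### 2. A pooled strategy attaining Eq. (9)

The controller runs a constant-gain Kalman filter and steers its estimate $\hat x\in\mathcal V$ toward zero. Extend $P$ by zero on constant vectors, and start from $\hat x=0$.

- Between sensing events, $d\hat x/dt=-N\sum_{ij}q_{ij}d_{ij}$.
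- At a sensing event, the agent follows Eq. (6) with $h_{ij}=Ls^{-1/2}\operatorname{sgn}(d_{ij}\cdot\hat x)$.
- The controller then adds $PG_{ij}^{\intercal}(Y-G_{ij}\hat x/s)$ to $\hat x$, using the full reading $Y$. It also subtracts $d_{ij}$ if the agent moved.
- If $|\hat x|\ge C_3N$, it resets $\hat x$ to zero.

Put $X=x/\sqrt s$, $\hat X=\hat x/\sqrt s$, and $\Delta=X-\hat X$. Hold $L$ fixed for now. By Lemma 1, all moments of $X$ are bounded.

Let $\Gamma=\int_0^\infty e^{-tHP}e^{-tPH}dt$ on $\mathcal V$. Then $HP\Gamma+\Gamma PH$ is the identity, and so $2\operatorname{tr}(\Gamma Q)=\operatorname{tr}P$. For large $C_3$, resets decrease both $\Delta^{\intercal}\Gamma\Delta$ and $|\hat X|$. For powers of these functions, the drift computed without resets therefore has nonnegative average.

Voluntary moves cancel in $x-\hat x$. This difference has three sources of change:

- a constant drift $N\sum_{ij}q_{ij}d_{ij}$;
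- jumps $-d_{ij}$ at rate $Nq_{ij}+O(|x|)$;
- jumps $-PG_{ij}^{\intercal}[G_{ij}(x-\hat x)/s+Z]$ at rate $Nr_{ij}+O(|x|)$.

Taylor expansion gives, for integers $\nu\ge1$,

$$\sigma\mathcal L(\Delta^{\intercal}\Gamma\Delta)=-|\Delta|^2+\operatorname{tr}[\Gamma(Q+PHP)]+O(\mathcal E_1),$$

$$\sigma\mathcal L(\Delta^{\intercal}\Gamma\Delta)^\nu\le-c_\nu|\Delta|^{2\nu}+C_\nu(1+|\Delta|^{2\nu-2}+\mathcal E_\nu),$$

where

$$\mathcal E_\nu=(|x|/N+1/s)(1+|\Delta|^{2\nu})+\sigma|X||\Delta|^{2\nu-1}.$$

By Lemma 1, the event $|x|>N^{3/4}$ has average probability at most $C_Le^{-\eta N^{1/4}}$, and all quantities are polynomially bounded in $N$. Together with Young's inequality, this gives $\langle\mathcal E_\nu\rangle=o(1)(1+\langle|\Delta|^{2\nu}\rangle)$. Hence

$$\langle|\Delta|^2\rangle\le\operatorname{tr}P+o(1),\qquad\langle|\Delta|^{2\nu}\rangle\le C'_\nu+o(1), \tag{A1}$$

with $C'_\nu$ independent of $L$. In particular, all moments of $\hat X$ are bounded.

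Next, expand $\Phi_{ij}$ about $\theta_{ij}$ and use Eq. (4). Up to a remainder whose averaged moments all tend to zero,

$$\sigma\mathcal L\hat X=-L\sum_{ij}r_{ij}\varphi(\theta_{ij})\operatorname{sgn}(d_{ij}\cdot\hat X)\,d_{ij}-K\hat X+(PH-K)\Delta .$$

The jumps of $\hat X$ have size $O(s^{-1/2}(1+|Z|)+|\Delta|/s)$ and total rate $\alpha s/\sigma$. Averaging the drift of $|\hat X|^4$ thus yields

$$cL\langle|\hat X|^3\rangle+c\langle|\hat X|^4\rangle\le C\langle|\hat X|^3|\Delta|+|\hat X|^2\rangle+o(1).$$

Young's inequality and Eq. (A1) imply $\langle|\hat X|^3\rangle\le C/L+o(1)$, with $C$ independent of $L$. Therefore

$$\langle|X|^2\rangle^{1/2}\le(\operatorname{tr}P)^{1/2}+CL^{-1/3}+o(1).$$

Letting $L$ grow sufficiently slowly along the limit (3) gives equality in Eq. (9). ∎

### 3. Proof of Lemma 2

We compare the swarm with independent agents by a change of measure, a device familiar from mean-field fluctuation theory [17]. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability, and time is unscaled until stated otherwise.

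Let $\omega_a$ be the record that agent $a$ has acquired since time $0$, with $\omega_a=\emptyset$ if it has neither sensed nor been ejected. Let $\Lambda^a_{ij}(t,\omega,x)$ be its jump rate from $i$ to $j$ when ejection rates are frozen. This rate is bounded. It depends on $x$ only through the Gaussian average of a decision, so its first and second derivatives in $x$ are $O(1/s)$ and $O(1/s^2)$.

The sum $\Lambda^0_{ij}(t,x)=\sum_a\Lambda^a_{ij}(t,\emptyset,x)$ is a deterministic function. Explicitly,

$$\Lambda^0_{ij}(t,x)=\frac{n_i(0)}{k_i}\Big[\alpha\,\mathbb E\bar f_{ij}(t,G_{ij}x/s+Z)+M\beta\bar y_i\Big], \tag{A2}$$

where $\bar f_{ij}\in[0,1]$ averages the decision rules, at empty record, of the agents starting at $i$.

The number $J$ of events in the window is dominated by a Poisson variable of mean $O(s)$. At most $J$ records are nonempty, so the true total rate is

$$\Lambda_{ij}=\Lambda^0_{ij}(t,x)+\rho_{ij}(t)+O\big((1+J/s)|x|\big), \tag{A3}$$

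where

$$\rho_{ij}(t)=\sum_a\big[\Lambda^a_{ij}(t,\omega_a,0)-\Lambda^a_{ij}(t,\emptyset,0)\big].$$

By Eq. (10), the last term in Eq. (A3) has time integral $O_{\mathbb P}(\sigma\sqrt s)$.

Because the strategy is private, the records are independent under $\mathbb P_0$. Each summand of $\rho_{ij}$ is bounded, and is nonzero with probability $O(T)$. Thus $\rho_{ij}(t)$ has $\mathbb P_0$-variance $O(s)$. Writing $\bar\rho_{ij}$ for its $\mathbb P_0$-mean, we have

$$\mathbb E_0\int_0^T|\rho_{ij}-\bar\rho_{ij}|\,dt=O(\sigma\sqrt s).$$

Every event $E$ satisfies $\mathbb P(E)\le[\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2]/\ln[1/\mathbb P_0(E)]$. By Eq. (11), the integral is therefore $o_{\mathbb P}(\sqrt s)$ as well. Uniformly in the window,

$$x(t)=x(0)+\int_0^tF^0(t',x)\,dt'+\mathcal M(t)+o_{\mathbb P}(\sqrt s),$$

where $F^0=-\sum_{ij}(\Lambda^0_{ij}+\bar\rho_{ij})d_{ij}$ is a deterministic function and $\mathcal M$ is the jump martingale. The first and second derivatives of $F^0$ in $x$ are $O(1/\sigma)$ and $O(1/(\sigma s))$.

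Let $x^*$ solve $\dot x^*=F^0(t,x^*)$ from $x(0)$, and put $A(t)=\nabla F^0(t,x^*(t))$. Define $\xi$ by $d\xi=A\xi\,dt+d\mathcal M$ with $\xi(0)=0$. Then $\mathbb E\xi=0$. The quadratic variation of $\mathcal M$ is at most $2J$, so the Burkholder and Gronwall inequalities give $\mathbb E\sup|\xi|^4=O(s^2)$.

The Taylor remainder $F^0(t,x^*+\xi)-F^0(t,x^*)-A\xi$ integrates to $O(\sup|\xi|^2/s)=O_{\mathbb P}(1)$. A second use of Gronwall's inequality gives

$$\sup_{t\le T}|x-x^*-\xi|=o_{\mathbb P}(\sqrt s). \tag{A4}$$

The covariance $\Sigma=\mathbb E\xi\xi^{\intercal}$ satisfies

$$\dot\Sigma=A\Sigma+\Sigma A^{\intercal}+\sum_{ij}(\mathbb E\Lambda_{ij})\,d_{ij}d_{ij}^{\intercal}.$$

We have $|\rho_{ij}|\le CJ$ and $|x|\le|x(0)|+2J$. With Eqs. (A3) and (A4), these show that $\Lambda_{ij}=\Lambda^0_{ij}(t,x^*)+o_{\mathbb P}(N)$ uniformly in $t$. Both rates are $O(N)$, so the same holds in expectation. Now put $S(t)=\Sigma(\sigma t)/s$ and insert Eq. (A2), with $n_i(0)=N\bar y_i(1+o(1))$. The result is Eq. (16), with $f(z)=\bar f_{ij}(\sigma t,G_{ij}x^*/s+z)$.

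Finally, let $\xi_v=v\cdot\xi(T)/\sqrt s$. Choose events $E$ of probability tending to one on which the error in Eq. (A4) is $o(\sqrt s)$. For any deterministic number $a$,

$$\mathbb E[(a+\xi_v)^2\mathbf 1_E]\ge\mathbb E[\xi_v^2\mathbf 1_E]-\frac{(\mathbb E[\xi_v\mathbf 1_E])^2}{\mathbb P(E)}=v^{\intercal}S(\tau)v-o(1),$$

because $\xi_v$ has zero mean and bounded fourth moment. Take $a=v\cdot x^*(T)/\sqrt s$ and apply the triangle inequality in $L^2$ on $E$. This gives $\mathbb E(v\cdot x(T))^2/s\ge v^{\intercal}S(\tau)v-o(1)$. ∎

## REFERENCES

[1] B. Açıkmeşe and D. S. Bayard, "A Markov chain approach to probabilistic swarm guidance," in *Proc. American Control Conference* (2012).

[2] S. Bandyopadhyay, S.-J. Chung, and F. Y. Hadaegh, "Probabilistic and distributed control of a large-scale swarm of autonomous agents," IEEE Trans. Robot. **33**, 1103 (2017).

[3] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

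[4] J. Hindes, G. Stantchev, K. Szwaykowska Kasraie, and I. B. Schwartz, "Target-density formation in swarms with stochastic sensing and dynamics," arXiv:2507.20911.

[5] I. Lestas, G. Vinnicombe, and J. Paulsson, "Fundamental limits on the suppression of molecular fluctuations," Nature **467**, 174 (2010).

[6] A. Tripathi, J. Dunkel, and D. J. Skinner, "Collective is different: Information exchange and speed-accuracy trade-offs in self-organized patterning," arXiv:2510.01397.

[7] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," J. Basic Eng. **83**, 95 (1961).

[8] W. M. Wonham, "On the separation theorem of stochastic control," SIAM J. Control **6**, 312 (1968).

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," SIAM J. Control **6**, 131 (1968).

[10] E. Bayraktar and A. D. Kara, "Mean-field control with a common hidden state under decentralized observations," arXiv:2606.19639.

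[11] A. J. Hoffman, "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis," Proc. Sympos. Appl. Math. **10**, 113 (1960).

[12] P. Brémaud, *Point Processes and Queues: Martingale Dynamics* (Springer, 1981).

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorems 7.1.4 and 3.1.8.

[14] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," IEEE Trans. Inf. Theory **22**, 45 (1976).

[15] S. Torquato and F. H. Stillinger, "Local density fluctuations, hyperuniformity, and order metrics," Phys. Rev. E **68**, 041113 (2003).

[16] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," IEEE Trans. Signal Process. **54**, 4782 (2006).

[17] A.-S. Sznitman, "Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated," J. Funct. Anal. **56**, 311 (1984).
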